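\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\title{When Is Barter Exchange via Friends' Friends Truthful?\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a barter exchange on a social network, each agent owns one good, ranks
the goods strictly, and decides which neighbors to invite. The
TTC-Invitation (TTCI) mechanism of Zheng, Yang, Zhang and Zhao runs Top
Trading Cycles with each agent limited to the goods of her neighbors and
descendants. Their main theorem asserts that TTCI is incentive compatible on
every network. A five-agent example shows that this is false, so we prove a
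corrected theorem. In their model, where a link counts only if both ends
report it, no misreport is profitable unless it makes a new good available
to another agent. Hence TTCI is incentive compatible on trees. It becomes so
on every network if descendants are taken from the true network instead of
the reports. The proof is one short induction that handles preferences and
invitations together and also gives individual rationality. In the same
model, we determine exactly the networks on which the original theorem holds.
\end{abstract}

\section{Introduction}
Someone who wants to swap a bicycle or a holiday home has better chances in
a larger market, and a cheap way to enlarge a market is to ask its members
to bring their friends. But a friend may take the very good that her inviter
wanted. An organizer who relies on invitations therefore needs a rule under
which inviting never hurts.

\citet{zheng} proposed the TTC-Invitation (TTCI) mechanism for this purpose.
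An agent may ask for the goods of her neighbors and of her descendants, the
agents who are connected to the organizer only through her. Their main
theorem (Theorem~3 of that paper) states that TTCI is incentive compatible
(IC) on every network. Their Theorems~2 and~4 add individual rationality
(IR) and Pareto optimality.

Our aim was a simpler proof of the main theorem. \emph{It cannot be proved
at its stated strength, because it is false.} We prove the following
instead, for strict preferences and links that must be reported by both ends.
\begin{itemize}
\item On a certain network with five agents, TTCI is not IC. Neither is any
other mechanism that is Pareto optimal under the same limits on choice and
never gives an agent a good worse than her own (Theorem~\ref{thm:imp}).
\item On every network, no misreport is profitable in TTCI unless it makes a
new good available to another agent. In particular, TTCI is IC on trees. If
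descendants are computed in the true network, which the organizer must then
know, the mechanism is IC on every network (Theorem~\ref{thm:ic}).
\item TTCI is IC on a connected network exactly when every cycle is a
triangle containing two agents of degree two (Theorem~\ref{thm:exact}).
\item IR, and Pareto optimality within the limits on choice, hold on every
network as originally claimed (Theorems~\ref{thm:ir} and~\ref{thm:po}).
\end{itemize}

The positive results rest on one observation. Consider the cycles that trade
before agent $i$ when she is truthful. If her misreport gives nobody a new
option, each of these cycles either disappears entirely or trades as before,
so she cannot obtain any of their goods. Among the other goods available to
her, she already had her favorite. This replaces three separate arguments of
\citet{zheng}: a nested case analysis for invitations, a comparison of
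leaving times for preferences, and a proof of IR. We never ask where $i$'s
favorite good lies, who competes for it, or when she leaves after
misreporting. No property of Top Trading Cycles is assumed.

The Top Trading Cycle (TTC) algorithm is due to Gale and appears in
\citet{shapley}. Our Proposition~\ref{prop:core} is the core property of
\citet{rothpost}, proved by using rounds in the role of Gale's prices.
\citet{roth} proved that TTC is strategy-proof, and \citet{anno} gave a
short proof. Deducing incentive properties from the core is also an
established idea; see \citet{takamiya}. Our Proposition~\ref{prop:compare}
adapts this classical reasoning to a deviation that removes other agents
from the market.

For markets with invitations, the closest work is that of \citet{kawasaki},
who prove IC for the same rule on trees. \citet[Table~3]{yang} already list
that rule as IC on trees but not on all networks, so neither the tree case
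nor the existence of trouble beyond trees is new. We know of no earlier
explicit counterexample for TTCI, and of no earlier form of the criterion in
Theorem~\ref{thm:ic} or the characterization in Theorem~\ref{thm:exact}.
Other mechanisms are studied by \citet{yang}, \citet{zhangtang} and
\citet{song}; the first two papers also treat preferences and invitations in
separate arguments. We do not revisit the impossibility theorem of
\citet{zheng} for unrestricted choice. For mechanisms that never give an
agent a good worse than her own, it is known with three agents
\citep{kawasaki,yang}.

\section{The Model}
The \emph{network} is a finite connected undirected graph whose vertices are
an organizer $o$ and the agents. Each agent owns one good, and we give the
good the name of its owner. Agent $j$ has a strict order $\succ_j$ on all
goods, with weak version $\succeq_j$. (\citet{zheng} give an agent an order
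on each set of goods. We take these to be restrictions of one order, so that
outcomes of different markets can be compared.)

Each agent reports an order and a subset of her neighbors. The organizer
reports all of his neighbors. As in the formal definition of \citet{zheng},
an edge is kept when each end reports the other. The \emph{generated graph}
$G$ is the component of $o$ in the graph of kept edges. Thus an agent who
wishes to join without inviting anyone reports only her inviter. Agents
outside $G$ keep their goods. All paths below are simple.

An agent $k$ of $G$ is a \emph{descendant} of agent $j$ if every $o$--$k$
path in $G$ contains $j$. Let $D_j$ be the set of descendants of $j$. It
includes $j$.

\begin{Def}[Available Set]
The \emph{available set} $A_j$ consists of $D_j$ and the agents adjacent to
$j$ in $G$.
\end{Def}

\begin{Def}[Matching]
A \emph{matching} is a permutation $\mu$ of the agents of $G$ with
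$\mu(j)\in A_j$ for all $j$. Agent $j$ receives the good $\mu(j)$. A
\emph{mechanism} chooses a matching for every profile of reports.
\end{Def}

\begin{Def}[Pareto Optimal]
A matching $\mu$ is \emph{Pareto optimal} if no matching $\nu\ne\mu$ has
$\nu(j)\succeq_j\mu(j)$ for all $j$. A mechanism is Pareto optimal if its
output always is, for the reported orders.
\end{Def}

Only matchings within the available sets are compared. This is also the
meaning of Theorem~4 of \citet{zheng}, where agents rank only available
goods.

The \emph{local market} of $i$ has the agents $D_i$ and the available sets
$A_j\cap D_i$. The same sets arise if they are recomputed in the induced
graph $G[D_i]$ with $i$ as the root. Indeed, the paths from $o$ to
$k\in D_i$ are exactly the $o$--$i$ paths followed by the $i$--$k$ paths of
$G[D_i]$.

\begin{Def}[Individual Rationality]
A mechanism is \emph{IR} if every agent of $G$ who reports her true order
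weakly prefers her good to the one she gets when the mechanism is run on her
local market, whatever the rest of the reports.
\end{Def}

\begin{Def}[Incentive Compatibility]
A mechanism is \emph{IC on a network} if, for all true orders and all
reports of the other agents, no agent can obtain a better good than she gets
by reporting her true order and all her neighbors.
\end{Def}

\section{TTC in Social Networks}
In this section the available sets are arbitrary. A \emph{market} consists
of a finite set $N$ of agents and, for each $j\in N$, an order $\succ_j$ and
a set $A_j$ with $j\in A_j\subseteq N$.

\begin{framed}
\noindent\textbf{TTC with Available Sets}

\smallskip\noindent Repeat the following round until no agent remains.
\begin{enumerate}
\item Each remaining agent $j$ points to her favorite remaining member of
$A_j$.
\item Choose a cycle of pointers, possibly a loop. Its agents receive the
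goods they point to, and leave.
\end{enumerate}
\end{framed}

The output $\mu$ is a permutation of $N$ whose cycles are the chosen ones.
Since an agent can always point to herself, $\mu(j)\succeq_j j$.

\begin{prop}\label{prop:core}
Let $\mu$ be an output of TTC. If $\nu$ permutes a set $C\subseteq N$, with
$\nu(j)\in A_j$ and $\nu(j)\succeq_j\mu(j)$ for all $j\in C$, then $\nu=\mu$
on $C$.
\end{prop}
\begin{proof}
Let $t(j)$ be the round in which $j$ leaves. If $\nu(j)=\mu(j)$, then
$t(\nu(j))=t(j)$. Otherwise $j$ prefers $\nu(j)$ to the good she took, so
$t(\nu(j))<t(j)$. Since $\sum_{j\in C}t(\nu(j))=\sum_{j\in C}t(j)$, the
second case never occurs.
\end{proof}

\begin{prop}\label{prop:compare}
Let $\mu$ and $\mu'$ be outputs of TTC on markets $M$ and $M'$, where
$i\in N'\subseteq N$ and each agent of $N'\setminus\{i\}$ has the same order
in both. Suppose that
\begin{enumerate}
\item[(i)] $A'_j\subseteq A_j$ for all $j\in N'$, and
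\item[(ii)] every cycle $C$ of $\mu$ that avoids $i$ and meets $N'$ lies in
$N'$, and $\mu(j)\in A'_j$ for all $j\in C$.
\end{enumerate}
Then $\mu(i)\succeq_i\mu'(i)$, where $\succ_i$ is the order of $i$ in $M$.
\end{prop}
\begin{proof}
Take the cycles of $\mu$ in the order in which they leave, up to the one
containing $i$. Let $C$ be the current cycle, and assume inductively that
each earlier one is disjoint from $N'$ or is a cycle of $\mu'$. For
$j\in C\cap N'$, the good $\mu'(j)$ then lies in no earlier cycle, and it
lies in $A_j$ by~(i). So $j$ could have pointed to it when $C$ left, which
gives
\[
\mu(j)\succeq_j\mu'(j)\qquad\text{for all } j\in C\cap N'.
\]
If $i\in C$, we are done. If $C$ avoids $i$ and meets $N'$, then by~(ii) we
may apply Proposition~\ref{prop:core} in $M'$ with $\nu=\mu|_C$. Hence $C$
is a cycle of $\mu'$, and the induction continues.
\end{proof}

Taking $M'=M$ and comparing two runs in both directions shows that the
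output does not depend on the order in which cycles are chosen.

\section{Impossibility Result}
Condition~(i) can fail when an invitation is withheld. In
Figure~\ref{fig}, if agent~1 does not invite agent~5, then 5 still joins,
but becomes a descendant of~3. Agent~3 gains an option, and this can draw
her away from the good that agent~1 wants.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[baseline=0pt,
  every node/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node (o) at (-1.3,0) {$o$};
\node (a) at (0,0) {1};
\node (b) at (1.1,0.8) {2};
\node (c) at (2.5,0.6) {3};
\node (d) at (2.5,-0.6) {4};
\node (e) at (1.1,-0.8) {5};
\draw (o)--(a)--(b)--(c)--(d)--(e);
\draw[dashed] (e)--(a);
\end{tikzpicture}
\qquad\qquad
\begin{tabular}{|c|l|}
\hline
Agent & Order on goods\\
\hline
1 & $2\succ1\succ\cdots$\\
2 & $3\succ1\succ2\succ\cdots$\\
3 & $5\succ2\succ3\succ\cdots$\\
4 & $3\succ4\succ\cdots$\\
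5 & $4\succ5\succ\cdots$\\
\hline
\end{tabular}
\caption{Agent 1 gains by not reporting the dashed edge.}
\label{fig}
\end{figure}

The example defeats more than TTCI. The proof uses the standard device of
moving an agent's own good up her list, as in \citet{ma} and \citet{yang}.

\begin{theorem}\label{thm:imp}
Suppose that a mechanism assigns only available goods, is Pareto optimal
among such matchings, and never gives an agent a good that she reports as
worse than her own. Then it is not IC on the network of Figure~\ref{fig}.
\end{theorem}
\begin{proof}
Suppose it is IC, and take the orders in the figure. The only nontrivial
cycles in which nobody gets a good worse than her own are
\[
\alpha:1\to2\to1,\qquad \beta:2\to3\to2,\qquad \gamma:3\to5\to4\to3.
\]
The cycles $\alpha$ and $\gamma$ are disjoint, and $\beta$ meets both.

Let everyone report all her neighbors. Then $5\notin A_3$, which excludes
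$\gamma$. If agent~2 reported $3\succ2\succ\cdots$, only $\beta$ would be
left, and Pareto optimality would give her good~3. By IC she also gets
good~3 when truthful. So $\beta$ trades and agent~1 keeps her own good.

Now let agent~1 omit agent~5. The generated graph is the path
$o,1,2,3,4,5$, on which all three cycles use available goods. If agent~3
reported $5\succ3\succ\cdots$, only $\alpha$ and $\gamma$ would be left, and
Pareto optimality would give her good~5. By IC she also gets good~5 when
truthful. So $\gamma$ trades, and by Pareto optimality so does $\alpha$.
Agent~1 gets good~2 and has gained, a contradiction.
\end{proof}

This example does not depend on our conventions about edges. The proof is
unchanged if invitations are one-way arcs and descendants are defined by
directed paths. It is also unchanged if agents may ask for the goods of all
their true neighbors.

\section{The TTC-Invitation (TTCI) Mechanism}
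\begin{framed}
\noindent\textbf{TTCI} \citep{zheng}
\begin{enumerate}
\item Form the generated graph $G$ and the available sets $A_j$.
\item Run TTC with these sets and the reported orders.
\end{enumerate}
\end{framed}

In Figure~\ref{fig}, truthful reports make agents 2 and 3 swap, and the
others keep their goods. If agent~1 omits agent~5, the cycle
$3\to5\to4\to3$ trades first, and then agents 1 and 2 swap. This directly
refutes Theorem~3 of \citet{zheng}. Agent~5 is both a neighbor and a
descendant of agent~1, so the deviation is of the kind their proof
considers. That proof overlooks that withholding an invitation can change
the descendants of other agents.

It is therefore natural to consider also \emph{fixed-descendant TTCI}. Here
$A_j$ consists of the agents adjacent to $j$ in $G$ and those agents of $G$
who are descendants of $j$ \emph{in the true network}. Every path of $G$ is
a path of the network, so these sets are contained in those of TTCI. The two
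mechanisms agree on trees, and whenever all neighbors are reported. The
variant has a real cost, since the organizer must know the true descendants.

\section{Properties of TTCI}
We need one fact about graphs. A \emph{branch at $i$} is a component of
$G-i$ that does not contain $o$. The set $D_i$ consists of $i$ and the
branches at $i$.

\begin{lemma}\label{lem}
Let $B$ be a branch at $i$. Every path in $G$ from $o$ to a vertex outside
$B$ avoids $B$. In either version of TTCI, a trading cycle that avoids $i$
and meets $B$ lies in $B$.
\end{lemma}
\begin{proof}
A path that entered and left $B$ would visit $i$ twice. So an agent $j\in B$
has no descendants outside $B$. Her neighbors lie in $B\cup\{i\}$, and
therefore $A_j\subseteq B\cup\{i\}$.
\end{proof}

\begin{theorem}\label{thm:ir}
Both versions of TTCI are IR on every network.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:compare} with $M'$ the local market of $i$.
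Condition~(i) holds by definition. A cycle that avoids $i$ and meets $D_i$
lies in a branch by Lemma~\ref{lem}, which gives~(ii).
\end{proof}

The next result is the corrected main theorem.

\begin{theorem}\label{thm:ic}
Consider either version of TTCI on any network, and fix any reports of the
agents other than $i$. Agent $i$ cannot gain by misreporting her order, her
neighbors, or both, unless this adds a good to the available set of another
agent. In particular:
\begin{enumerate}
\item[(a)] Fixed-descendant TTCI is IC on every network.
\item[(b)] In TTCI, $i$ cannot gain if every neighbor she omits ends up
outside the generated graph. This covers every misreport of her order alone.
\item[(c)] TTCI is IC on every tree.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ and $G'$ be the graphs generated by the truthful report and the
misreport, and let $M$ and $M'$ be their markets. If $i$ is not in $G'$, she
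keeps her good and has not gained. Otherwise $G'$ arises from $G$ by
deleting edges at $i$ and discarding the branches at $i$ that are thereby
cut off. Assume that no other agent's available set gains a good. We check
the conditions of Proposition~\ref{prop:compare}.

For~(i), only $i$ herself remains to be checked. She gains no neighbor. She
gains no descendant either, since every path from $o$ that avoids her
survives in $G'$.

For~(ii), take a truthful trading cycle that avoids $i$ and meets $G'$. By
Lemma~\ref{lem} it meets no discarded branch, so its agents are all in $G'$.
Among them, neighbors remain neighbors because only edges at $i$ were
deleted, and descendants remain descendants because $G'$ has no new paths.
So each of them can still ask for the same good. Hence $i$ does not gain.

It remains to see that no available set grows in the three cases. Nobody
ever gains a neighbor, so only descendants matter. In~(a) they are fixed.
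In~(b), $G'$ is just $G$ with some branches removed, so by Lemma~\ref{lem}
each vertex of $G'$ has the same paths from $o$ in both graphs. In~(c), an
omitted edge separates its two ends, so either $i$ is outside $G'$ or~(b)
applies.
\end{proof}

\begin{theorem}\label{thm:po}
On every network, each version of TTCI is Pareto optimal among the matchings
within its available sets.
\end{theorem}
\begin{proof}
Take $C=N$ in Proposition~\ref{prop:core}.
\end{proof}

This completes the proofs of the three properties. Our last result shows
that Theorem~\ref{thm:ic} yields IC on every network where TTCI has it.

\begin{theorem}\label{thm:exact}
Let edges be kept only when both ends report them, and let an agent be free
to omit any neighbor, including $o$. Then TTCI is IC on a connected network
if and only if every cycle of the network is a triangle containing two
agents of degree two.
\end{theorem}
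\begin{proof}
Suppose the condition holds. With $G$ and $G'$ as above, it suffices by
Theorem~\ref{thm:ic} to exclude a good $k\in A'_j\setminus A_j$. Such a $k$
is not adjacent to $j$ in $G$, some $o$--$k$ path $P$ in $G$ avoids $j$, and
some $o$--$k$ path $Q$ in $G'$ contains $j$. Along $Q$, let $u$ be the last
vertex of $P$ before $j$, and $v$ the first after $j$. The parts of $P$ and
$Q$ between $u$ and $v$ form a cycle, which must be the triangle $u,j,v$.
Either $u=o$, or $u$ has a third neighbor preceding it on $Q$. Since $v$ is
adjacent to $j$, we have $v\ne k$, so $v$ has a third neighbor following it
on $Q$. The triangle thus has at most one agent of degree two, a
contradiction.

Suppose the condition fails. Let $Z$ be a cycle of length at least four if
there is one, and a triangle violating the condition otherwise. Let $P$ be a
shortest path from $o$ to $Z$, possibly a single vertex. Label $Z$ as
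$v_0,v_1,\dots,v_m$, where $v_0$ is the end of $P$. If $m\ge3$, put
$\ell=m$. If $m=2$, we may assume that $v_2$ has a neighbor $v_3$ outside
$Z$, and we put $\ell=3$. This $v_3$ is not on $P$, as that would give a
cycle of length at least four. In both cases $P$ followed by
$v_1,\dots,v_\ell$ is a path $L$, and $\ell\ge3$.

Let $i=v_m$, and let $H$ be $L$ together with the edge $v_0v_m$. Every agent
other than $i$ reports her true order and only her neighbors in $H$. Let
$v_1$ rank $v_\ell$ first, let $v_s$ rank $v_{s-1}$ first for
$2\le s\le\ell$, and let each of these agents rank her own good second. Then
$i$ can trade only in the cycle
\[
v_1\to v_\ell\to v_{\ell-1}\to\dots\to v_2\to v_1.
\]
If $i$ is truthful, the generated graph is $H$, possibly with the extra edge
$oi$. There $v_\ell$ is neither a neighbor nor a descendant of $v_1$, so $i$
keeps her good. If $i$ reports only her neighbors on $L$, the generated
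graph is $L$ and $v_\ell$ is a descendant of $v_1$. The displayed cycle then
consists of available first choices, so it trades by
Proposition~\ref{prop:core}, and $i$ gains.
\end{proof}

Unlike Theorem~\ref{thm:imp}, this last construction relies on the stated
conventions, since $i$ drops a link toward the organizer and joins by
another route.

\section{Conclusions and Future Work}
The incentive guarantees of TTCI and its individual rationality follow from
one comparison between a market and a smaller one. Keeping agents out of the
market does not by itself help an agent. What can help is to reroute an
agent who joins anyway, so that somebody gains a descendant. When links must
be reported by both ends, this makes TTCI manipulable on every connected
network with a cycle other than a triangle containing two agents of degree
two.

Fixing descendants in advance restores IC on all networks, but requires
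knowledge of the network. By Theorem~\ref{thm:imp}, a repair that remains
Pareto optimal and never gives an agent a good worse than her own must
change the available sets. It would be useful to characterize the rules for
computing available sets from reports alone under which TTC is IC on every
network.

\end{document}
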